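# Heavy-Tailed Multiplayer Bandits with Only a Finite Mean: Scheduled Exploration and the Connectivity of the Optimal Set

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study cooperative bandits in which players see neither each other's actions nor each other's i.i.d. rewards. For heavy-tailed rewards, Feng, Parada, Jiang, Yi and Chang obtain regret $O(K(T)\log T)$, with $K$ diverging arbitrarily slowly. They use a DSEE policy, one that learns only from exploration rounds scheduled in advance. We determine how far this guarantee extends when rewards have only a finite mean and several joint arms may be optimal. A single DSEE policy attains it whenever the optimal joint arms are connected by one-player moves. For every disconnected optimal set, every DSEE policy that learns simple instances and explores for $n(T)$ rounds has a fixed instance on which its regret is not $O(T/\sqrt{n(T)})$. The rates that a DSEE policy can guarantee on all finite-mean instances are exactly those in $\omega(T^{2/3})$. For general policies we find a sharp threshold. If each player reads only $O(\log T)$ rewards outside the schedule, no regret exponent below $2/3$ can be guaranteed. Any budget in $\omega(\log T)$ restores $O(K(T)\log T)$ on every instance.

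## I. Introduction

In a multi-armed bandit, a learner pays for information by pulling arms that may be suboptimal. In the cooperative multiplayer version, each of $M$ players controls one coordinate of a joint arm. If actions are hidden and rewards are private, the players must both find a good joint arm and arrive at compatible choices from different data.

Feng et al. [11] study this setting, their Problem C, under heavy-tailed rewards. Their algorithm `mHT-DSEE` uses deterministic sequencing of exploration and exploitation (DSEE). The players sample all joint arms on a common schedule. In the remaining rounds, each plays its coordinate of the arm that it estimates to be best. Theorem 3 of [11] bounds the regret by $O(K(T)\log T)$.

The problem in [11] is defined for arbitrary distributions with finite means. The analysis, given in full in the later version [12], uses two further properties: a finite moment of order $1+\varepsilon$ and a single optimal joint arm. We show that either property can be dropped by changing the exploitation rule. If both are dropped, the regret that any DSEE policy can guarantee jumps from nearly logarithmic to more than $T^{2/3}$. This holds even though the constant in the bound may depend on the instance.

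The reason is that two optimal arms can carry different parts of their means in tails that the players have not yet sampled. Their apparent order can then reverse infinitely often, and the players cannot all change their minds at the same moment.

### A. Related Works

*a) Heavy-tailed bandits:* Robust UCB [5] and DSEE [19] handle a bounded moment of order above one. Ashutosh et al. [1] show that a single player who knows no moment bound cannot have $O(\log T)$ regret on all instances, but can come arbitrarily close using slowly growing truncation levels. We borrow that device. Do and Nguyen [10] treat integrable rewards for a single player with a unique optimal arm. Coordination plays no role in these works.

*b) Multi-agent bandits:* DSEE for hidden actions and private rewards is due to Chang, Jafarnia-Jahromi and Jain [6]. Its reliance on a unique optimum is noted in [7], [17], which observe that independent greedy choices miscoordinate under ties. That observation concerns one decision rule, whereas our lower bounds cover every rule. In the collision model, Bubeck and Budzinski [3] and Bubeck, Budzinski and Sellke [4] coordinate without communication by making nearby estimates produce compatible actions. Our algorithm for connected optimal sets follows this principle.

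*c) Agreement and testing:* Independent samples of size $n$ force disagreement with probability of order $n^{-1/2}$ on some input, and random thresholds match this order [13]. Related ideas appear for bandits in [15], [18]. The hard input in such lower bounds varies with $n$, so they do not constrain the growth of regret on a fixed instance. Bahadur and Savage [2] showed that unseen tails obstruct inference about a mean. Dembo and Peres [9] showed that testing a mean with finitely many errors behaves differently under a first moment than under any higher moment. We use two tools from this literature: enumeration of hypotheses with shrinking tolerances [8], [9], and Baire category [9], [16].

### B. Our contribution

To our knowledge, these are the first results that determine which ties scheduled exploration can handle. Throughout, rewards are assumed only to have finite means.

- One DSEE policy has regret $O(K(T)\log T)$ whenever the optimal set is connected or the optimal arms have some moment of order above one (Theorem 2).
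- For every disconnected optimal set, we prove a fixed-instance lower bound for DSEE policies (Theorem 3). It is tight up to an arbitrarily slowly diverging factor for regular schedules (Theorem 4), and yields the exact threshold $T^{2/3}$ (Corollary 5).
- For arbitrary policies, the number of unscheduled rewards that must be read has a sharp threshold at $\log T$ (Theorem 6).
- If the players' reward laws share only their means, the criterion for DSEE changes from connectivity to being a product set (Theorem 7).

Section II gives the definitions and Section III states the results. The proofs are in the appendix.

## II. Preliminary

### A. Problem Definition

There are $M\ge2$ players. Player $i$ has a finite set $\mathcal A_i$ of at least two arms. Let $\mathcal A=\prod_i\mathcal A_i$ and $N=|\mathcal A|$, and fix an ordering of $\mathcal A$. An *instance* assigns to each $a\in\mathcal A$ a law $\nu_a$ on $\mathbb R$ with finite mean $\mu_a$.

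In round $t$, the players' choices form a joint arm $a(t)$, and each player receives its own independent draw from $\nu_{a(t)}$. No player sees another's action or reward. With $\Delta_a=\max_b\mu_b-\mu_a$, the regret and the optimal set are
$$R_T=\sum_{t\le T}\mathbb E\,\Delta_{a(t)},\qquad S^*=\{a:\Delta_a=0\}.$$

Two joint arms are *neighbors* if they differ in exactly one coordinate. A nonempty set is *connected* if it induces a connected subgraph of this graph, and *disconnected* otherwise. For example, $\{(1,1),(1,2),(2,2)\}$ is connected and $\{(1,1),(2,2)\}$ is disconnected.

An instance is *simple* if all its laws have finite support and $|S^*|=1$. A function $K:\mathbb N\to[1,\infty)$ is *slow* if it is nondecreasing, unbounded and $T^{o(1)}$. As in [11], constants in $O(\cdot)$ may depend on the instance.

### B. Schedules and Reading Budgets

A *schedule* is a deterministic set of exploration rounds, with a prescribed joint arm for each. Let $n_a(T)$ count the exploration rounds up to $T$ that prescribe $a$, and put $n(T)=\max\{1,\sum_a n_a(T)\}$. All other rounds are *free*.

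A player reads its reward in every exploration round. In a free round, it decides whether to read the reward before seeing it. Its decisions may depend on the time, the rewards it has read, private coins and a public random seed.

**Definition 1:** A policy has *reading budget* $L:\mathbb N\to\mathbb Z_{\ge0}$ if, on every history and for every $T$, each player reads at most $L(T)$ rewards from free rounds up to $T$. A *DSEE policy* is a policy with budget zero.

The algorithm `mHT-DSEE`, as specified in [12], is a DSEE policy. Every policy has budget $L(T)=T$ with the empty schedule.

Our algorithms are deterministic and do not know the horizon. Our lower bounds allow both kinds of randomness. They also hold if the policy depends on $T$, because their proofs never relate the actions taken at different horizons.

For an integer $k\ge1$, define the clipped mean
$$x_k(a)=\mathbb E_{X\sim\nu_a}\max\{-k,\min\{X,k\}\}.$$
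Let $\hat x^i_k(a)$ be player $i$'s empirical version of it, computed from exploration rewards. We have $x_k(a)\to\mu_a$, possibly arbitrarily slowly.

## III. Main Results

### A. Connected Optimal Sets

The players agree on a walk through $\mathcal A$, and each computes a position on it from its own data. If their positions take only two consecutive values, the joint arm played is one of the two corresponding arms. The difficulty is to keep these arms inside the unknown set $S^*$.

Fix a nondecreasing unbounded function $\varphi:[0,\infty)\to[1,\infty)$. Consider hypotheses of the form
$$\max_{a\in S}x_k(a)\ \ge\ \max_{a\notin S}x_k(a)+\gamma(k)\quad\text{for all }k\ge k_0,\tag{1}$$
where $k_0\ge1$ is an integer. We use two types:

- Type I: $S\ne\mathcal A$ is connected and $\gamma(k)=1/k_0$.
- Type II: $S$ is a singleton and $\gamma(k)=-1/\varphi(k)$.

List all of them as $H_1,H_2,\dots$, where $H_j$ has parameters $(S_j,k_j,\gamma_j)$. At resolution $m$, define the violation and the score of $H_j$ by
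$$V_j(x)=\max_{k_j\le k\le m}\Big(\max_{a\notin S_j}x_k(a)-\max_{a\in S_j}x_k(a)+\gamma_j(k)\Big)_+,$$
$$\psi_j(x)=\min\{1,(2-mV_j(x))_+\}.$$
Here $V_j=0$ if $k_j>m$.

Give each binary string $\sigma$ a label $U(\sigma)\subseteq\mathcal A$. The empty string has label $\mathcal A$. For $\sigma$ of length $j-1$, set
$$U(\sigma0)=U(\sigma),\qquad U(\sigma1)=\begin{cases}S_j&\text{if }S_j\subseteq U(\sigma),\\ U(\sigma)&\text{otherwise.}\end{cases}$$
Every label is connected, and labels can only shrink as strings are extended.

Now define a walk $w_0,\dots,w_{N(2^m-1)}$. Identify $v\in\{0,\dots,2^m-1\}$ with its $m$-bit expansion, most significant bit first. Let $w_{Nv}$ be the first arm of $U(v)$. Join $w_{Nv}$ to $w_{N(v+1)}$ in exactly $N$ steps inside the label of the longest common prefix of $v$ and $v+1$. Each step stays put or moves to a neighbor. This is possible because that label is connected and contains both endpoints.

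> **Algorithm 1: `Walk-DSEE`** (player $i$, free round $t$)
>
> 1. Let $m$ be the largest integer in $[1,t]$ with $\min_a n_a(t)\ge96N^2m^44^m\log(2t)$. If there is none, play a default arm and skip the remaining steps.
> 2. Compute $h^i=N\sum_{j=1}^m2^{m-j}\psi_j(\hat x^i)$.
> 3. Play coordinate $i$ of $w_{\lfloor h^i\rfloor}$.

**Theorem 2:** Run `Walk-DSEE` on any schedule with $\min_a n_a(t)/\log t\to\infty$. Suppose that either

1. $S^*$ is connected, or
2. $\mathbb E_{\nu_a}[|X|\varphi(|X|)]<\infty$ for every $a\in S^*$.

Then
$$R_T\le\sum_a\Delta_a n_a(T)+O(1).\tag{2}$$

For slow $K$, explore the arms cyclically whenever fewer than $K(t)\log t$ exploration rounds have been used. Then (2) gives $R_T=O(K(T)\log T)$. With $\varphi(z)=\log(e+z)$, the second case covers arbitrary ties under a moment of order $1+\varepsilon$, without knowledge of $\varepsilon$ or of a moment bound.

### B. Disconnected Optimal Sets

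Connectivity cannot be weakened.

**Theorem 3:** Let $S\subset\mathcal A$ be disconnected. Consider any DSEE policy with $R_T=o(T)$ on every simple instance. There is an instance with nonnegative integer rewards, mean $1$ on $S$ and reward $0$ off $S$, such that
$$\limsup_{T\to\infty}\frac{R_T}{T/\sqrt{n(T)}}=\infty.$$

For example, [12] uses a schedule with $n(T)=O(\log^2T)$. With that schedule, every exploitation rule that learns simple instances has regret above $T/\log T$ infinitely often on some fixed instance. All nonzero gaps of that instance equal $1$.

Call a schedule *regular* if there is $c>0$ such that $\min_a n_a(T)\ge c\,n(T)$ and $n(2T)\le3n(T)$ for all large $T$. For such schedules, Theorem 3 is sharp.

**Theorem 4:** For every regular schedule and slow $K$, there is a DSEE policy with that schedule such that, on every instance,
$$R_T=O\Big(n(T)+K(T)\,T/\sqrt{n(T)}\Big).$$

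**Corollary 5:**

(a) Let $K$ be slow and $S\subseteq\mathcal A$ nonempty. Some DSEE policy has regret $O(K(T)\log T)$ on all simple instances and all instances with optimal set $S$ if and only if $S$ is connected.

(b) Let $f$ be a positive function. Some DSEE policy has regret $O(f(T))$ on every instance if and only if $f(T)/T^{2/3}\to\infty$.

### C. Policies That Read Unscheduled Rewards

DSEE discards the rewards of free rounds because a player cannot tell which joint arm produced them. The next theorem determines how many of them are needed.

**Theorem 6:**

(a) Suppose $\liminf_T L(T)/\log T<\infty$. For every policy with reading budget $L$, whatever its schedule, and every $\alpha<2/3$, some instance has $\limsup_T R_T/T^\alpha=\infty$. If $n(T)=T^{o(1)}$, this holds for every $\alpha<1$.

(b) Suppose $L(T)/\log T\to\infty$. For every slow $K$, some policy with reading budget $L$ and the empty schedule has $R_T=O(K(T)\log T)$ on every instance.

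In (b), the players commit one at a time, and each explores against the commitments already made. This resembles the leader–follower structure of [14], except that nobody observes an earlier player's choice.

### D. Equal Means and Unequal Laws

Theorems 2 and 4 use the fact that clipping biases all players in the same way. Suppose instead that player $i$ draws its independent rewards from laws $\nu^i_a$, with a mean $\mu_a$ that does not depend on $i$. The regret is defined as before.

**Theorem 7:** In this model:

(a) For every schedule as in Theorem 2, some DSEE policy satisfies (2) whenever $S^*$ is a product set.

(b) Suppose that a nonempty set $S$ is not a product set. Every DSEE policy with $R_T=o(T)$ on the simple instances of Section II has an instance with mean $1$ on $S$, reward $0$ off $S$, and $\limsup_T R_T/T=1$.

## IV. Conclusion

With only finite means, scheduled exploration guarantees nearly logarithmic regret in Problem C exactly for connected optimal sets. Over all instances, its attainable rates are exactly $\omega(T^{2/3})$. To recover the rate of [11] everywhere, the players need a superlogarithmic budget of unscheduled rewards, and any such budget suffices.

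The lower bounds hold along a subsequence of horizons and rely on exact ties. For DSEE policies, Theorem 2 shows that both the ties and the lack of a prescribed extra moment are necessary for the obstruction. We have not studied budgets that limit only the expected number of rewards read.

## Appendix

In the upper bounds we assume $S^*\ne\mathcal A$, since otherwise the regret is zero.

### A. Proof of Theorem 2

*Step 1: a finite prefix has an optimal label.* Let $\sigma^*_j=1$ if $H_j$ is true for the instance, and $\sigma^*_j=0$ otherwise. Letting $k\to\infty$ in (1) shows that a true Type I hypothesis has $S_j\supseteq S^*$ and a true Type II hypothesis has $S_j\subseteq S^*$. Hence the label of every prefix of $\sigma^*$ either contains $S^*$ or is contained in it.

We claim that some true $H_J$ has $S_J\subseteq S^*$. In case 1, take Type I with $S=S^*$ and $k_0$ large. In case 2, every optimal $a$ satisfies
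$$|x_k(a)-\mu_a|\le\frac{\mathbb E_{\nu_a}[|X|\varphi(|X|)\mathbf 1\{|X|>k\}]}{\varphi(k)}=o(1/\varphi(k)).$$
Also, for large $k$, the clipped means of suboptimal arms are below those of optimal arms. So Type II is true for any optimal singleton and large $k_0$.

The label of $\sigma^*_1\cdots\sigma^*_{J-1}$ is either contained in $S^*$, or contains $S^*$ and hence $S_J$. In both cases,
$$U(\sigma^*_1\cdots\sigma^*_J)\subseteq S^*.\tag{3}$$

*Step 2: concentration.* The resolution $m=m(t)$ tends to infinity. Put $\eta=1/(4Nm2^m)$. Let $\mathcal E_t$ be the event that $|\hat x^i_k(a)-x_k(a)|\le\eta$ for all $i$, $a$ and $k\le m$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E_t^c)\le2MNm\exp\Big(-\frac{\eta^2\min_a n_a(t)}{2m^2}\Big)\le\frac{2MNm}{(2t)^3}\le\frac{MN}{t^2}.\tag{4}$$
It suffices to show that $a(t)\in S^*$ on $\mathcal E_t$ in all free rounds beyond a deterministic time.

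*Step 3: the positions are close.* In the supremum norm, $V_j$ is $2$-Lipschitz and $\psi_j$ is $2m$-Lipschitz. On $\mathcal E_t$, any two players therefore satisfy
$$|h^i-h^{i'}|\le N(2^m-1)\cdot2m\cdot2\eta<1.$$
So the integers $\lfloor h^i\rfloor$ take at most two values, which are consecutive. The corresponding arms of the walk differ in at most one coordinate. Thus $a(t)=w_{\lfloor h^i\rfloor}$ for some $i$.

*Step 4: the positions are optimal.* Work on $\mathcal E_t$ with $m\ge J$, and fix $j\le J$. If $H_j$ is true, then $V_j(\hat x^i)\le2\eta\le1/m$, so $\psi_j(\hat x^i)=1$. If $H_j$ is false, then (1) fails at some fixed level $k$ by some amount $c>0$. Once $m\ge\max\{k,3/c\}$, we have $V_j(\hat x^i)\ge c-1/m\ge2/m$, so $\psi_j(\hat x^i)=0$.

For large $t$, the first $J$ scores of every player therefore equal $\sigma^*_1,\dots,\sigma^*_J$. With $v_0=\sum_{j\le J}\sigma^*_j2^{m-j}$, this gives
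$$Nv_0\le\lfloor h^i\rfloor\le N(v_0+2^{m-J}-1).$$
The integers $v_0,\dots,v_0+2^{m-J}-1$ all have the prefix $\sigma^*_1\cdots\sigma^*_J$. By construction, this part of the walk lies in the label of that prefix. By (3), it lies in $S^*$. Summing (4) over $t$ proves (2). ∎

### B. Proof of Theorem 3

**Lemma 8:** Let $C$ be a connected component of $S$. If a random joint arm $Z$ has independent coordinates and $u=\mathbb P(Z\in C)$, then $u(1-u)\le M\,\mathbb P(Z\notin S)$.

*Proof.* Let $Z'$ be an independent copy of $Z$, and put $Z^k=(Z'_1,\dots,Z'_k,Z_{k+1},\dots,Z_M)$. Each $Z^k$ has the law of $Z$. With probability $u(1-u)$, we have $Z^0\in C$ and $Z^M\notin C$. On this event, the first $Z^k$ outside $C$ is a neighbor of an arm of $C$, so it is outside $S$. Take a union bound over $k=1,\dots,M$. ∎

Fix $S$ and an integer $D\ge2$. Let $\mathcal W$ consist of the families $y=(y_s)_{s\in S}$ of nonnegative sequences indexed by $\{D,D+1,\dots\}$ with $\|y_s\|_1\le1$. Write $e_z$ for the unit mass at $z$.

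Each $y\in\mathcal W$ defines an instance. Arm $s\in S$ pays $z$ with probability $y_s(z)/z$ for each $z\ge D$, and pays $0$ otherwise. Arms outside $S$ pay $0$. Thus $\mu_s=\|y_s\|_1$, and every arm pays $0$ with probability at least $1-1/D$.

Let $\mathcal Y\subset\mathcal W$ be the set on which $\|y_s\|_1=1$ for all $s\in S$. It is complete under the metric $\sum_s\|y_s-y'_s\|_1$, and its finitely supported points are dense.

Let $G_T(y)$ be the expected number of rounds $t\le T$ with $a(t)\notin S$. On $\mathcal Y$ we have $G_T=R_T$. Coupling the $MT$ rewards one at a time gives, for $y,y'\in\mathcal W$,
$$|G_T(y)-G_T(y')|\le MT^2\sum_{s,z}\frac{|y_s(z)-y'_s(z)|}{z}.\tag{5}$$

Theorem 3 follows from part (a) of the next statement with $\mathcal T=\mathbb N$.

**Proposition 9:** Let $S$ be disconnected and $\mathcal T\subseteq\mathbb N$ infinite, and fix a DSEE policy.

(a) Suppose $R_T(y)=o(T)$ along $\mathcal T$ for every simple $y\in\mathcal W$. Then $R_T(y)\sqrt{n(T)}/T$ is unbounded on $\mathcal T$ for a dense set of $y\in\mathcal Y$.

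(b) With no assumption on the regret, $R_T(y)/T^{2/3}$ is unbounded on $\mathcal T$ for some $y\in\mathcal W$.

*Proof.* Choose $a,b$ in different components of $S$, and let $C$ be the component of $a$. For integers $c\ge1$, define
$$F_c=\{y\in\mathcal Y: G_T(y)\le cT/\sqrt{n(T)}\text{ for all }T\in\mathcal T\}.$$
These sets are closed by (5). By Baire's theorem, part (a) follows if each has empty interior. Suppose instead that $F_c$ contains the open ball in $\mathcal Y$ of radius $\rho$ about a finitely supported $y$.

*Step 1: the bound extends to instances without ties.* Fix $\delta\in(0,1/3)$ with $6\delta N<\rho$. For $|\theta|\le\delta$, set
$$y^\theta_s=(1-3\delta)y_s+\kappa_se_D,$$
where $\kappa_a=2\delta+\theta$, $\kappa_b=2\delta$, and $\kappa_s=0$ for the other $s\in S$.

For any $z\ge D$, adding $(3\delta-\kappa_s)e_z$ to each $y^\theta_s$ gives a point of $\mathcal Y$ within distance $6\delta N$ of $y$. That point lies in $F_c$. Fixing $T$ and letting $z\to\infty$ in (5), we obtain
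$$G_T(y^\theta)\le cT/\sqrt{n(T)}\qquad(T\in\mathcal T,\ |\theta|\le\delta).\tag{6}$$

Under $y^\theta$, arm $a$ has mean $1-\delta+\theta$, arm $b$ has mean $1-\delta$, and all other means are at most $1-3\delta$. For $0<r\le\delta$, the instances $y^r$ and $y^{-r}$ are therefore simple. Their optimal arms are $a$ and $b$ respectively, and all their nonzero gaps are at least $r$.

*Step 2: the players must miscoordinate in between.* Fix $t\le T$ and condition on the public seed. The coordinates of $a(t)$ are then independent, since each depends only on one player's coins and exploration rewards. Let $u(\theta)$ and $q(\theta)$ be the conditional probabilities under $y^\theta$ of $a(t)\in C$ and of $a(t)\notin S$. Both are polynomials in $\theta$.

Only the probabilities that arm $a$ pays $D$ or $0$ depend on $\theta$. They are at least $\delta/D$ and $1/2$, and their derivatives are $\pm1/D$. The Fisher information of one reward is therefore at most
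$$\frac1{D\delta}+\frac2{D^2}\le\frac1\delta.$$
The score of all exploration rewards up to $T$ thus has mean zero and variance at most $B^2$, where $B=\sqrt{Mn(T)/\delta}$.

The derivative $u'$ is the covariance of this score with $\mathbf 1\{a(t)\in C\}$. By Cauchy–Schwarz, $|u'|\le B\sqrt{u(1-u)}$. Put $\Phi(u)=\int_0^u\sqrt{v(1-v)}\,dv$. Lemma 8 gives
$$(\Phi\circ u)'\le Bu(1-u)\le BMq.$$
The function $\Phi$ is $\frac12$-Lipschitz, with $\Phi(0)=0$ and $\Phi(1)=\pi/8$. Hence
$$BM\int_{-r}^r q(\theta)\,d\theta\ \ge\ \frac\pi8-\frac{1-u(r)}2-\frac{u(-r)}2.$$
Averaging over the seed and summing over $t\le T$ gives
$$BM\int_{-r}^rG_T(y^\theta)\,d\theta\ \ge\ \frac{\pi T}8-\frac{R_T(y^r)+R_T(y^{-r})}{2r}.$$

*Step 3: contradiction.* By (6), the left side is at most $2rcM^{3/2}T/\sqrt\delta$. Divide by $T$ and let $T\to\infty$ in $\mathcal T$, with $r$ fixed. We get $\pi/8\le2rcM^{3/2}/\sqrt\delta$, which is false for small $r$. This proves (a).

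For (b), let $y'\in\mathcal W$ equal $e_D$ on arm $a$ and zero elsewhere, and define $y''$ likewise with $b$. Both instances are simple, and every joint arm has gap $1$ in at least one of them. Therefore
$$n(T)\le1+R_T(y')+R_T(y'').\tag{7}$$
Suppose $R_T(y)=O(T^{2/3})$ on $\mathcal T$ for all $y\in\mathcal W$. Then (a) applies, and $n(T)=O(T^{2/3})$ on $\mathcal T$ by (7). So $R_T(y)\sqrt{n(T)}/T$ is bounded on $\mathcal T$ for every $y$, contradicting (a). ∎

### C. Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Epoch $\lambda\ge0$ consists of the rounds $2^\lambda+j$ for $1\le j\le2^\lambda$. Put $m=\lfloor\sqrt{K(2^\lambda)}\rfloor$ and
$$g(a)=\max_bx_m(b)-x_m(a).$$
Player $i$ computes the empirical version $\hat g^i$ from its exploration rewards up to round $2^\lambda$. If round $2^\lambda+j$ is free, it plays its coordinate of the first arm with
$$\hat g^i(a)\le\tau_j:=j/(m2^\lambda).$$
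In the finitely many free rounds where these estimates are undefined, it plays a default arm.

Let $\xi=\max_{i,a}|\hat x^i_m(a)-x_m(a)|$. Clipped rewards have variance at most $m^2$, so for large $\lambda$,
$$\mathbb E\xi\le MNm/\sqrt{c\,n(2^\lambda)}.$$
If $|\tau_j-g(a)|>2\xi$ for every $a$, all players select the same arm, and it has $g(a)\le1/m$. For large $\lambda$ this arm is optimal, because $m\to\infty$ and $g(a)\to\Delta_a$.

There are at most $N(4\xi m2^\lambda+1)$ other indices $j$. Since $n(2^\lambda)\le2^\lambda$, the expected regret in the free rounds of the epoch is
$$O\big(K(2^\lambda)\,2^\lambda/\sqrt{n(2^\lambda)}\big).$$
By regularity, $2^\lambda/\sqrt{n(2^\lambda)}$ eventually grows by a factor of at least $2/\sqrt3$ per epoch. Also, $n(T)\le3n(2^\lambda)$ for large $T$ in epoch $\lambda$. The sum over epochs is therefore $O(K(T)T/\sqrt{n(T)})$. Exploration adds $O(n(T))$. ∎

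*Proof of Corollary 5.* In (a), sufficiency is Theorem 2, since singletons are connected. If $S$ is disconnected and such a policy exists, then (7) gives $n(T)=T^{o(1)}$. Thus $R_T\sqrt{n(T)}/T\to0$ on all instances with optimal set $S$, contradicting Theorem 3.

In (b), suppose $f(T)/T^{2/3}\to\infty$. Explore cyclically in the rounds $\lceil j^{3/2}\rceil$, $j\ge1$. This schedule is regular, with $n(T)=\lfloor T^{2/3}\rfloor$. Apply Theorem 4 with
$$K(T)=1+\min\Big\{\log T,\ \inf_{t\ge T}f(t)/t^{2/3}\Big\}.$$
If instead $f(T)/T^{2/3}\not\to\infty$, then $f(T)=O(T^{2/3})$ on an infinite set $\mathcal T$. Proposition 9(b), with $S$ consisting of two distinct arms that are not neighbors, rules out such a policy. ∎

### D. Proof of Theorem 6

*(a)* Choose $c$ and an infinite set $\mathcal T$ on which $L(T)\le c\log T$. Given $\beta>0$, define $\mathcal W$ using a disconnected $S$ and an integer $D\ge\max\{2,2Mc/\beta\}$.

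Let $\Pi$ be the policy. Let $\Pi^\circ$ simulate $\Pi$, supplying the value $0$ whenever $\Pi$ asks to read a reward in a free round. Then $\Pi^\circ$ is a DSEE policy with the same schedule. Write $R^\circ_T$ for its regret.

For $y\in\mathcal W$, each reward law is a mixture that gives weight $1-1/D$ to the point mass at $0$. Give each player an independent sequence of coins, with the $j$-th coin selecting the mixture component for its $j$-th reading in a free round.

With probability $(1-1/D)^{ML(T)}$, the first $L(T)$ coins of every player select the point mass. On this event, $\Pi$ and $\Pi^\circ$ act identically through round $T$. The event is independent of the seed, the policy's private coins and the exploration rewards, which together determine the run of $\Pi^\circ$. Gaps are nonnegative, so for $T\in\mathcal T$,
$$R^\circ_T(y)\le(1-1/D)^{-ML(T)}R_T(y)\le e^{2ML(T)/D}R_T(y)\le T^\beta R_T(y).$$

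Suppose $R_T=O(T^\alpha)$ on every instance. If $\alpha<2/3$, taking $\beta=2/3-\alpha$ contradicts Proposition 9(b) for $\Pi^\circ$. If $\alpha<1$ and $n(T)=T^{o(1)}$, take $\beta=(1-\alpha)/2$. Then $R^\circ_T(y)=O(T^{1-\beta})$ on $\mathcal T$ for every $y\in\mathcal W$, contradicting Proposition 9(a).

*(b)* Put $T_\lambda=2^{2^\lambda}$. Epoch $\lambda\ge0$ consists of the rounds in $(T_\lambda,T_{\lambda+1}]$. Let $m_\lambda$ be the largest integer $m\in[0,\lambda]$ with
$$2Nm^3\le\inf_{t\ge T_\lambda}\min\{K(t),\,L(t)/\log_2t\}.$$
The sequence $m_\lambda$ is nondecreasing and unbounded. In the first two rounds, and in epochs with $m_\lambda=0$, the players use default arms and read nothing.

Every other epoch starts with $M$ stages. In stage $i$:

1. Players $1,\dots,i-1$ hold the arms to which they have committed in this epoch.
2. Players $i,\dots,M$ run through $\mathcal A_i\times\dots\times\mathcal A_M$ in a fixed order, repeating each tuple $m_\lambda^32^\lambda$ times.
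3. Only player $i$ reads rewards. It then commits to its coordinate of a tuple with the largest empirical mean clipped at $m_\lambda$.

After stage $M$, all players hold their commitments. The procedure is cut off when the epoch ends. Stage lengths are deterministic, so the players stay synchronized.

For $T$ in epoch $\lambda$, the number of rewards read by one player is at most
$$Nm_\lambda^3\sum_{j\le\lambda}2^j\le2Nm_\lambda^3\log_2T\le\min\{L(T),\,K(T)\log_2T\}.$$
So the budget is respected, and the stages cost $O(K(T)\log T)$ regret in total.

Let $\Delta$ be the smallest positive gap. For large $\lambda$, we have $|x_{m_\lambda}(a)-\mu_a|<\Delta/4$ for every $a$. Apply Hoeffding's inequality in each stage, conditionally on the earlier commitments. Except with probability
$$p_\lambda=2MN\exp(-m_\lambda2^\lambda\Delta^2/32),$$
every estimate in the epoch differs by less than $\Delta/2$ from the mean of the joint arm actually sampled.

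On this event, induction on $i$ shows that the first $i$ commitments extend to an optimal joint arm. Indeed, if stage $i$ samples an optimal arm, that arm's estimate exceeds the estimate of every suboptimal arm sampled. The final joint arm is therefore optimal.

Apart from finitely many epochs, the regret outside the stages is at most $\max_a\Delta_a\sum_\lambda T_{\lambda+1}p_\lambda$. This sum is finite, because $T_{\lambda+1}=4^{2^\lambda}$ and $m_\lambda\to\infty$. ∎

### E. Proof of Theorem 7

*(a)* Use the resolution $m(t)$ of Algorithm 1, and let each player play its coordinate of a maximizer of $\hat x^i_m$. Bound (4) holds with each player's own clipped means, and these all converge to $\mu$. For large $t$, on $\mathcal E_t$, every player's maximizer therefore lies in $S^*$. Since $S^*$ is a product set, the resulting joint arm lies in $S^*$ too. Summing (4) gives (2).

*(b)* Since $S$ is not a product set, there are $b\notin S$ and $a^1,\dots,a^M\in S$ with $a^i_i=b_i$ for every $i$. Let $(y^1,\dots,y^M)\in\mathcal W^M$ specify the players' reward laws, with $D=2$. The count $G_T$ is defined on all of $\mathcal W^M$, and (5) holds with an additional sum over players. Points of $\mathcal Y^M$ are instances with equal means, and on them $G_T=R_T$.

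Consider the closed sets
$$F_k=\{\mathbf y\in\mathcal Y^M:G_T(\mathbf y)\le(1-1/k)T\text{ for all }T\ge k\}.$$
Suppose that $F_k$ contains a ball about a finitely supported point $\mathbf y$. For small $\delta>0$, put
$$\tilde y^i_s=(1-\delta)y^i_s+\delta\,\mathbf 1\{s=a^i\}\,e_D.$$
Restore the missing mass at $z$ and let $z\to\infty$, as in the proof of (6). This gives $G_T(\tilde{\mathbf y})\le(1-1/k)T$ for all $T\ge k$.

Under a DSEE policy, the law of player $i$'s actions depends only on its own reward laws. It is therefore the same as in the simple instance where all players have laws $\tilde y^i$. The unique optimal arm of that instance is $a^i$, so player $i$ plays $b_i$ in $T-o(T)$ rounds in expectation.

A union bound over players shows that the team plays $b\notin S$ in $T-o(T)$ rounds in expectation, a contradiction. Thus every $F_k$ is nowhere dense. By Baire's theorem, some point of $\mathcal Y^M$ lies in none of them, and at that point $\limsup_TR_T/T=1$. ∎
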